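# Learning Sparse Gaussian DAG Models at a Sharp Constant Sample Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider structure learning for equal-variance Gaussian DAG models with $n$ nodes and in-degree $d$. Daskalakis, Kandiros and Yao showed that a large condition number need not raise the sample complexity. We ask whether it can lower it, and answer this for the uniform random recursive DAG with continuous random weights, the fixed in-degree version of their simulation model. The answer depends on an explicit growth exponent $\gamma$. If $\gamma<0$, then $o(\log n)$ samples reveal almost no edges. If $\gamma>0$, there is an all-or-nothing transition at
$$m^*=d+d/\gamma$$
samples, a number independent of $n$. Above $m^*$, a simple algorithm finds the exact parent set of almost every node. Below $m^*$, no estimator finds a positive fraction of the edges, even given the topological ordering. When the weights are at most one in magnitude, a constant number of samples suffices exactly when the condition number grows as $n^{\mu+o(1)}$ with $\mu>1$. In that case $m^*=d(\mu+1)/(\mu-1)$, which decreases as the conditioning gets worse.

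## 1 Introduction and Background

Causal structure learning is the task of recovering a directed acyclic graph (DAG) from samples of the variables at its nodes. For linear Gaussian models with equal noise variances the graph is identifiable [PB14]. When the in-degree is at most $d$ and the covariance matrix is well conditioned, the sample complexity is of order $d\log(n/d)$ [GTA22].

Daskalakis, Kandiros and Yao [DKY25] removed the conditioning assumption. Their bound replaces the condition number $\kappa$ by the smaller quantity $\tau=1+\max_j\sum_l b_{jl}^2$, where $b_{jl}$ are the edge weights. They illustrate the difference on random graphs in which each new node picks a few earlier nodes as parents, and observe that $\kappa$ grows superlinearly there.

That observation suggests a further question. In these graphs $\kappa$ is large because the variances grow while the noise does not. Each structural equation is then a nearly exact linear relation among a few large variables, and such a relation is unlikely to hold by accident. *Does ill-conditioning make these graphs easier to learn, and exactly how many samples do they need?*

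We determine the threshold for recovering almost all of the graph when every new node has exactly $d$ parents. For example, take $d=4$ and weights uniform on $[-1,-\frac12]\cup[\frac12,1]$, the parameters of the main experiment in [DKY25]. As $n\to\infty$, eleven samples recover almost every edge with its orientation, and nine samples recover almost none.

The main technical step is a new variance gap. Worst-case analyses use the fact that a wrong parent set raises a node's conditional variance by at least $b_{\min}^2/\tau$. We show that at a typical node the increase is a power of $n$, for all wrong sets at once, and we identify the exponent.

Section 2 states the results and Section 3 outlines the analysis. Complete proofs are in the appendices.

### 1.1 Prior work

Sample bounds for equal-variance models appear in [GH18, CDW19, GTA22], and the efficient method of [SKLP26] comes within a factor $\log d$ of the optimal rate for well-conditioned models. The results of [GTA23, DKY25] allow ill-conditioning. All of these concern exact recovery and use at least order $\log n$ samples. We know of no earlier guarantee for recovering almost all of a bounded in-degree Gaussian DAG from boundedly many samples.

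Reisach et al. [RSW21, RTS+23] pointed out that marginal variances and $R^2$ values tend to increase along the causal order in simulated DAGs, and that simple sorting methods exploit this. They do not give sample thresholds. In sparse regression, it is well known that each sample contributes information logarithmic in the signal-to-noise ratio [WWR10]. An all-or-nothing transition for independent Gaussian designs is proved in [RXZ19]. In our problem the design is generated by the unknown graph, and its geometry is the main difficulty.

Random recursive DAGs are studied in [DJ11], and the propagation of a noisy bit through them in [BDL23]. Our growth exponent is the free energy of a branching random walk, in the sense of Derrida and Spohn [DS88]. The same function governs scalar Kac-type kinetic equations [BL12].

### 1.2 Preliminaries and Problem Settings

Fix $d\ge2$. The graph $G$ has node set $[n]$. The *roots* $1,\dots,d$ have no parents. Each $k>d$ independently chooses a uniformly random ordered $d$-tuple of distinct parents in $[k-1]$, and $\mathrm{pa}(k)$ denotes the set of them. The edge weights $B=(b_{jk})$ are independent copies of a random variable $b$.

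**Assumption 1.1.** *The law of $b$ is symmetric, has density at most $\rho$, and satisfies $0<b_{\min}\le|b|\le b_{\max}<\infty$.*

Given $(G,B)$, the variables satisfy
$$X_k=\sum_{j\in \mathrm{pa}(k)}b_{jk}X_j+\varepsilon_k,\qquad \varepsilon_k\ \text{i.i.d. }\mathcal N(0,1).$$
Their covariance matrix is $\Sigma$, with condition number $\kappa$. The learner receives $m$ independent samples, and $x_k\in\mathbb R^m$ collects the values of $X_k$. Our algorithm does not use the order of the labels, while our lower bounds allow the learner to use it. The degree $d$ and the law of $b$ are fixed as $n\to\infty$.

For $k>d$, the *family* of $k$ is $F_k=\{k\}\cup\mathrm{pa}(k)$. We write $\mathrm{De}(k)$ for the set of descendants of $k$, including $k$. Distances, balls and trees refer to the undirected skeleton. A random set of nodes is *negligible* if its expected size is $o(n)$. A property holds for *almost every node* if the exceptions are negligible.

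For vectors $(v_j)$, let $\mathrm{dist}(v,v_J)$ be the distance from $v$ to the span of $\{v_j:j\in J\}$, and let $\mathrm{vol}(v_J)$ be the square root of their Gram determinant. Write $X_k=\langle a_k,\varepsilon\rangle$, so that
$$a_k=e_k+\sum_{j\in\mathrm{pa}(k)}b_{jk}a_j,\qquad \mathrm{Var}(X_k\mid X_J)=\mathrm{dist}(a_k,a_J)^2 .$$
Variances of the $X_k$ are always taken given $(G,B)$.

The *growth exponent* $\gamma$ is defined by
$$\Lambda(\alpha)=d\,\mathbb E|b|^\alpha-1,\qquad \gamma=\min_{0<\alpha\le2}\frac{\Lambda(\alpha)}{\alpha}.$$
Since $\Lambda(0)=d-1>0$, the minimum is attained at some $\alpha_*\in(0,2]$. When $\gamma>0$ we set $m^*=d+d/\gamma$.

## 2 Results

### 2.1 Information Theoretic Recovery

The algorithm first searches for nearly exact linear relations. It then decides which node each relation belongs to.

**Algorithm 1.** Input: $x_1,\dots,x_n\in\mathbb R^m$ and $d$.

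*Phase 1: Finding the families.*

1. For each $k$, let $\mathcal L(k)$ consist of all sets $J\cup\{k\}$ with $k\notin J$, $|J|=d$ and $\mathrm{dist}(x_k,x_J)\le\log n$.

*Phase 2: Finding the parents.*

2. Proceed in rounds. In each round, consider every node $k$ that has not yet claimed a set. If exactly one $S\in\mathcal L(k)$ was not claimed in an earlier round, then $k$ claims $S$ and sets $\widehat{\mathrm{pa}}(k)=S\setminus\{k\}$.
3. Stop after a round with no claims. Give the remaining nodes no parents.

The algorithm performs $O(n^{d+1})$ regressions and needs no information about the weights. Phase 2 is the peeling procedure familiar from erasure decoding [LMSS01].

**Theorem 2.1.** *Let $\gamma>0$ and let $m>m^*$ be a fixed integer. Then Algorithm 1 returns $\widehat{\mathrm{pa}}(k)=\mathrm{pa}(k)$ for almost every node $k$.*

The proof is in Appendix A.

### 2.2 Information Theoretic Lower Bound

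Below $m^*$, even a superlinear list of guesses misses almost all edges. We determine the exponent of the list size that is required.

**Theorem 2.2.** *Let $\gamma>0$, let $m$ be a fixed integer with $d\le m<m^*$, and put*
$$\theta=\min\{1,\ d-(m-d)\gamma\}>0 .$$
*For every $\eta>0$ the following hold.*

1. *Any estimator that outputs at most $n^{1+\theta-\eta}$ unordered pairs covers $o(n)$ edges in expectation, even if it knows the ordering.*
2. *Some estimator outputs $O(n^{1+\theta+\eta})$ pairs and misses $o(n)$ edges in expectation.*

Samples can always be discarded, so for every $m<m^*$ any estimated graph with $O(n)$ edges is almost entirely wrong. The next result shows that constant sample sizes require $\gamma>0$.

**Theorem 2.3.** *Suppose that $\gamma<0$ and $m=o(\log n)$, or that $\gamma=0$ and $m=o(\log n/\log\log n)$. Then any estimator that outputs $O(n)$ pairs covers $o(n)$ edges in expectation, even if it knows the ordering.*

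Both theorems are proved in Appendix B.

### 2.3 The Condition Number and the Variance Gap

For weights bounded by one, the threshold is a function of the growth rate of $\kappa$ (proof in Appendix D.5).

**Corollary 2.4.** *Let $b_{\max}\le1$ and $\mu=d\,\mathbb Eb^2$.*

1. *If $\mu>1$, then $\log\kappa/\log n\to\mu$ in probability, and $m^*=d\,\dfrac{\mu+1}{\mu-1}$.*
2. *If $\mu\le1$, then $\kappa\le n^{1+o(1)}$ with high probability, and no bounded number of samples recovers a positive fraction of the edges.*

Both sides of the threshold rest on the following property of $\Sigma$ (proof in Appendix C).

**Theorem 2.5.** *Let $\gamma>0$ and $\xi>0$. Almost every node $k$ satisfies*
$$n^{2(\gamma-\xi)}\le\mathrm{Var}(X_k\mid X_J)\le\mathrm{Var}(X_k)\le n^{2(\gamma+\xi)}$$
*for all $J\subseteq[n]\setminus\{k\}$ such that $|J|\le d$ and $J\cup\{k\}$ is not a family.*

We call such a node *$\xi$-regular*. Note that $J$ may contain descendants of $k$.

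### 2.4 Discussion and Comparison

In our model $\tau=O(\log n)$ with high probability, so [DKY25] gives exact recovery from $O(\log^2n)$ samples. Theorem 2.1 needs only a constant number, at the price of $o(n)$ errors. Tolerating errors does not by itself explain this saving, since Theorem 2.3 applies even to recovering a small fraction of the edges. The $\Omega(\log n)$ lower bound of [DKY25] concerns worst-case exact recovery and is consistent with our results.

For $d=4$ and the two weight laws simulated in [DKY25], we obtain the following.

| Range of the uniform magnitudes | $\gamma$ | $m^*$ | Almost nothing recovered | Almost everything recovered |
|---|---|---|---|---|
| $[1/2,1]$ | $2/3$ | $10$ | $m\le9$ | $m\ge11$ |
| $[1/2,2]$ | $3$ | $16/3$ | $m\le5$ | $m\ge6$ |

In both rows $\alpha_*=2$. For the second row this follows from $2\Lambda'(2)\approx5.35<6=\Lambda(2)$.

Theorems 2.1 and 2.5 also hold when the noise variances are unequal and unknown, provided they lie in a fixed interval $[c,C]$ with $c>0$. Such a change alters every conditional variance by at most a constant factor.

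Our results are asymptotic and give no rate of convergence. They leave open the case $m=m^*$ and the sample complexity of exact recovery. They also do not cover variable in-degrees, which the generator in [DKY25] produces.

## 3 Proof Sketch of the Analysis

### 3.1 The threshold

By Theorem 2.5, regressing a typical node on a wrong set leaves a Gaussian residual of scale $n^\gamma$ in $m-d$ dimensions. This residual is as small as the noise with probability about $n^{-(m-d)\gamma}$. Hence at most about $n^{d-(m-d)\gamma}$ wrong sets pass Phase 1, and this exponent changes sign at $m^*$.

For the lower bound, we use that the posterior factorizes over nodes once the ordering is known. The same count, restricted to sets containing one given parent, shows that a typical true edge has posterior weight at most about $n^{-\theta}$.

### 3.2 The variance gap

On a logarithmic time scale, the recent ancestry of a node is a branching process. This suggests that $\|a_k\|$ grows like $n^\gamma$. However, distant ancestries overlap, so paths may cancel and the vectors $a_k$ may become nearly collinear. We control both effects by tracking the volume spanned by $L$ random vectors as the graph repeatedly grows by a constant factor.

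Next we pass from random sets to all sets. Suppose a node has $L$ well-spread ancestors whose weighted contributions reach it but do not reach $J$. Its distance to the span of $a_J$ is then small with probability $n^{-\Omega(L)}$, which survives a union bound over $J$. A combinatorial argument supplies such a node in every relevant set that is not a family.

## A Proof of Theorem 2.1

For a set of nodes $Z$, let $\Gamma(Z)$ consist of $Z$ together with all descendants and all parents of its members. Write $\Gamma^r$ for the $r$-fold iterate. The following lemma is proved in Appendix D.1.

**Lemma A.1.** *Fix $r\ge1$.*

1. *For $k\le M$, we have $\mathbb E|\mathrm{De}(k)\cap[M]|^2\le(M/k)^{3d}$. In particular, the expected fraction of nodes with $|\mathrm{De}(k)|>R$ tends to $0$ as $R\to\infty$, uniformly in $n$.*
2. *If $Z$ is negligible, then for almost every $k$ both $\Gamma^r(k)$ and the ball of radius $r$ around $k$ avoid $Z$.*
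3. *For almost every $k$, the set $\Gamma^r(k)$ induces a tree.*

### A.1 Finding the families

In this subsection $m\ge d$ is any fixed integer. Put $\Delta=d-(m-d)\gamma$.

With probability $1-o(1)$, the noise vector of every node has norm at most $\min(1,b_{\min})\log n$. Solving a structural equation for any one of its variables then shows that
$$\text{every family belongs to the list of each of its members.}\tag{1}$$

Given $(G,B)$ and $|J|=d$, the squared residual $\mathrm{dist}(x_k,x_J)^2$ has law $\mathrm{Var}(X_k\mid X_J)\,\chi^2_{m-d}$. Also $\mathbb P(\chi^2_{m-d}\le u)\le Cu^{(m-d)/2}$. So if $k$ is $\xi$-regular and $J\cup\{k\}$ is not a family, then for large $n$
$$\mathbb P\big(J\cup\{k\}\in\mathcal L(k)\mid G,B\big)\le C\big(n^{\xi-\gamma}\log n\big)^{m-d}\le n^{\Delta-d+m\xi}.\tag{2}$$

### A.2 Finding the parents

Now let $m>m^*$, so that $\Delta<0$, and choose $\xi$ with $\Delta+m\xi<0$. Call $k$ *exact* if $\mathcal L(k)$ consists precisely of the families containing $k$. By (1), (2), Theorem 2.5 and a union bound over $J$, almost every node is exact.

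Assume (1). Call a claim by $u$ *wrong* if $u$ is a root or the claimed set is not $F_u$. If a non-root $u$ makes a wrong claim, then $F_u$ was claimed in an earlier round by one of its other members, and that claim was also wrong. By induction, a node that makes a wrong claim in round $t$ lies within distance $t-1$ of a root.

Fix $R$. Suppose that $|\mathrm{De}(k)|\le R$ and that the ball of radius $2R$ around $k$ contains only exact non-root nodes. The descendants of $k$ and their parents lie within distance $R$ of $k$. Hence none of them makes a wrong claim in the first $R$ rounds.

We show by induction on $|\mathrm{De}(v)|$ that each $v\in\mathrm{De}(k)$ claims $F_v$ by round $|\mathrm{De}(v)|$. The list of $v$ consists of $F_v$ and the families of its children. Those families are claimed before round $|\mathrm{De}(v)|$, by induction. No parent of $v$ has claimed $F_v$ by then, and $v$ has made no wrong claim. So $v$ claims $F_v$ in that round at the latest.

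By Lemma A.1, the expected fraction of nodes $k$ that violate our hypotheses tends to zero as $n\to\infty$ and then $R\to\infty$. ∎

## B Proof of the Lower Bounds (Theorems 2.2 and 2.3)

Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$. For $k>d$ and a $d$-set $J\subseteq[k-1]$, define
$$f_J(y)=\mathbb E_\beta\,\varphi\Big(y-\sum_{j\in J}\beta_jx_j\Big),\qquad g_k=\binom{k-1}{d}^{-1}\sum_Jf_J ,$$
where the $\beta_j$ are independent copies of $b$. Then $g_k$ is the conditional density of $x_k$ given $x_1,\dots,x_{k-1}$. Different nodes choose their parents and weights independently, so the joint law of the parent sets and the data $x$ factorizes. This gives
$$\mathbb P(\mathrm{pa}(k)=J\mid x)=\frac{f_J(x_k)}{\binom{k-1}{d}\,g_k(x_k)}.\tag{3}$$
Since $g_k$ is the conditional density, every fixed ball $U\subseteq\mathbb R^m$ satisfies
$$\mathbb P\big(x_k\in U,\ g_k(x_k)<u\big)\le u\,\mathrm{Leb}(U).\tag{4}$$

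### B.1 Proof of Theorem 2.2

Put $\xi=\eta/(9m)$, and recall that $\theta=\min(1,\Delta)$. Let $\mathcal P_k$ consist of the $d$-sets $J\subseteq[k-1]$ with
$$J\cup\{k\}\in\mathcal L(k)\quad\text{and}\quad\mathrm{vol}(x_J)\ge n^{d\gamma-2d\xi}.$$
Call a pair $j<k$ *ambiguous* if the following three conditions hold.

- (a) $k\ge n^{1-\xi}$.
- (b) $g_k(x_k)\ge n^{-m\gamma-3m\xi}$.
- (c) At most $Q=n^{\max(\Delta-1,0)+2m\xi}$ sets in $\mathcal P_k$ contain $j$.

These definitions depend only on $x$. Bounding the density of $\beta$ by $\rho^d$ and changing variables gives $f_J\le\rho^d/\mathrm{vol}(x_J)$. By (3), every ambiguous pair therefore satisfies
$$\mathbb P\big(j\in\mathrm{pa}(k),\ \mathrm{pa}(k)\in\mathcal P_k\mid x\big)\le CQ\,\frac{n^{-d\gamma+2d\xi}}{n^{d-d\xi}\,n^{-m\gamma-3m\xi}}\le Cn^{-\theta+8m\xi}.\tag{5}$$

We claim that, for almost every $k$, we have $\mathrm{pa}(k)\in\mathcal P_k$ and all edges into $k$ are ambiguous. By Theorem 2.5 and Lemma A.1, we may assume that $k$ and its parents are $\xi$-regular.

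- *Membership in $\mathcal P_k$.* Let $J=\mathrm{pa}(k)$. No subset of $J$ is a family, so writing the determinant as a product of conditional variances gives $\det\Sigma_{JJ}\ge n^{2d(\gamma-\xi)}$. The ratio $\mathrm{vol}(x_J)^2/\det\Sigma_{JJ}$ is a product of independent chi-squared variables with $m,\dots,m-d+1$ degrees of freedom. Together with (1), this gives $J\in\mathcal P_k$ with probability $1-o(1)$.
- *Condition (a)* fails for only $o(n)$ nodes.
- *Condition (b).* We have $\|x_k\|\le n^{\gamma+2\xi}$ for almost every $k$. By (4), the probability that this holds and (b) fails is $O(n^{-m\xi})$.
- *Condition (c).* Condition on $(G,B)$ and fix $j\in\mathrm{pa}(k)$. If $J\subseteq[k-1]$ and $J\ne\mathrm{pa}(k)$, then $J\cup\{k\}$ is not a family. By (2), the expected number of such sets in $\mathcal P_k$ that contain $j$ is at most $n^{\Delta-1+m\xi}$. Markov's inequality gives (c) with probability $1-o(1)$.

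This proves the claim. With (5), it shows that a list of $n^{1+\theta-\eta}$ pairs covers at most
$$o(n)+Cn^{1-\eta+8m\xi}=o(n)$$
edges in expectation, which is part 1.

For part 2, output all pairs if $\theta=1$. Otherwise $\theta=\Delta$. By (1), (2) and Markov's inequality, for almost every $k$ the list $\mathcal L(k)$ contains $F_k$ and has at most $n^{\theta+\eta}$ members. For each $k$ whose list is this short, output all pairs $\{k,j\}$ contained in a set of $\mathcal L(k)$. ∎

### B.2 Proof of Theorem 2.3

We use a moment bound, proved in Appendix D.2.

**Lemma B.1.** *For $0<\alpha\le2$, the average $\frac1n\sum_k\mathbb E\|a_k\|^\alpha$ is $O(n^{\Lambda(\alpha)})$, $O(\log n)$ or $O(1)$, according as $\Lambda(\alpha)$ is positive, zero or negative.*

If $\gamma<0$, choose $r\to\infty$ so slowly that $m\log r=o(\log n)$. If $\gamma=0$, take $r=(\log n)^{2/\alpha_*}$, which satisfies the same relation.

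Jensen's inequality gives $\mathbb E\|x_k\|^{\alpha_*}\le m^{\alpha_*/2}\,\mathbb E\|a_k\|^{\alpha_*}$. By Lemma B.1, almost every $x_k$ therefore lies in the ball of radius $r\sqrt m$, whose volume is at most $(2\pi er^2)^{m/2}$. By (4), almost every $k$ satisfies
$$k\ge n^{3/4},\qquad g_k(x_k)\ge n^{-1/4}(2\pi er^2)^{-m/2}.$$
These conditions depend only on $x$. When they hold, (3) and $f_J\le(2\pi)^{-m/2}$ give
$$\mathbb P(j\in\mathrm{pa}(k)\mid x)\le\frac d{k-1}\,n^{1/4}(er^2)^{m/2}\le n^{-1/2+o(1)}$$
for every $j$. Summing over the $O(n)$ reported pairs finishes the proof. ∎

## C Analysis of the Variance Gap (Theorem 2.5)

Throughout this appendix $\gamma>0$. By Lemma B.1 with $\alpha=\alpha_*$ and Markov's inequality, for every $\eta>0$,
$$\|a_k\|\le n^{\gamma+\eta}\quad\text{for almost every }k.\tag{6}$$

### C.1 Random tuples span a large volume

Consider the following *weighted Yule process*. It starts with one particle of weight $1$. Each particle lives for an independent $\mathrm{Exp}(1)$ time and is then replaced by $d$ particles. A new particle $\ell$ has weight $w_\ell=w'_\ell\beta_\ell$, where $w'_\ell$ is the weight of its mother and $\beta_\ell$ is a fresh copy of $b$. The next two lemmas are proved in Appendices D.3 and D.4.

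**Lemma C.1.** *Let $\eta>0$, and let $K\to\infty$ through powers of two. With probability tending to one, the particles alive at time $\log K$ contain two disjoint groups, determined by the lifetimes, each satisfying $\sum_\ell (w'_\ell)^2\ge K^{2\gamma-\eta}$.*

**Lemma C.2.** *Let $\beta^i_\ell$ be independent random variables with densities at most $\rho$, and let $u_{\ell_1\dots\ell_L}$ be finitely many vectors in a Euclidean space. For $\zeta>0$,*
$$\mathbb P\Big(\Big\|\sum\beta^1_{\ell_1}\cdots\beta^L_{\ell_L}u_{\ell_1\dots\ell_L}\Big\|^2<\zeta^{2L}\sum\|u_{\ell_1\dots\ell_L}\|^2\Big)\le500L\rho\zeta .$$

They give one step of an induction over scales.

**Lemma C.3.** *Fix $L\ge1$, $\eta>0$ and $0<\delta\le1/10$. There are constants $K\ge2$, $M_0$ and $C$ with the following property.*

*Let $M\ge M_0$ and $N=\lfloor M/K\rfloor$. Let $y_1,\dots,y_N$ be fixed vectors, and put $y_k=\sum_{j\in\mathrm{pa}(k)}b_{jk}y_j$ for $N<k\le M$. Suppose that $\mathrm{vol}(y_{k_1},\dots,y_{k_L})<r$ for at most a $\delta$-fraction of the tuples in $[N]^L$. Then, with probability at least $1-C/M$, at most a $\delta$-fraction of the tuples in $[M]^L$ have volume below $K^{L(\gamma-\eta)}r$.*

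*Proof.* Let $f$ be the latter fraction, and let $K$ be a large power of two.

*Coupling.* Choose $k_1,\dots,k_L$ independently and uniformly in $[M]$. Expand each $y_{k_i}$ by the recursion until every index is at most $N$. This produces $L$ weighted trees whose leaves carry indices in $[N]$.

Until an index repeats, we may draw parents with replacement. Generate $k_i$ as $\lceil Me^{-E}\rceil$ and a parent of $k$ as $\lceil(k-1)e^{-E}\rceil$, using a fresh $\mathrm{Exp}(1)$ variable $E$ each time. Regard these variables as lifetimes in $L$ independent Yule processes. A particle of generation $g$ that dies at time $T$ then has index $Me^{-T}+O(g+1)$.

Almost surely, finitely many particles are born before time $\log K$, and their death times are distinct and differ from $\log K$. So, with probability $1-o(1)$ as $M\to\infty$, no index repeats and the leaves are exactly the particles alive at time $\log K$. Moreover, in the expansion with replacement, the leaf indices are independent and uniform on $[N]$ given the shapes and weights.

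Thus we may take the trees to be independent Yule trees with independent uniform leaf indices. The total variation error is $o(1)$ and does not depend on $y$ or $r$.

*Mean.* In this model, writing $j(\ell)$ for the index of leaf $\ell$,
$$y_{k_1}\wedge\dots\wedge y_{k_L}=\sum_{\ell_1,\dots,\ell_L}\beta_{\ell_1}\cdots\beta_{\ell_L}\,u_{\ell_1\dots\ell_L},\qquad u_{\ell_1\dots\ell_L}=\Big(\prod_iw'_{\ell_i}\Big)\,y_{j(\ell_1)}\wedge\dots\wedge y_{j(\ell_L)} .$$
Here $\ell_i$ ranges over the leaves of tree $i$, and the norm of a wedge product is the corresponding volume.

For large $K$, all $L$ trees satisfy the conclusion of Lemma C.1 except with probability $\delta/10$. Condition on the lifetimes and on all weights except the leaf factors $\beta_\ell$.

For $s\in\{1,2\}$, consider the leaf tuples that use group $s$ in every tree, and give each the mass $\prod_i(w'_{\ell_i})^2$. Each tuple has volume below $r$ with probability at most $\delta$. By Markov's inequality, such tuples carry more than half of the mass with probability at most $2\delta$. These events are independent for $s=1,2$, because the groups are disjoint. So, except with probability $4\delta^2\le0.4\delta$,
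$$\sum\|u_{\ell_1\dots\ell_L}\|^2\ge\tfrac12K^{L(2\gamma-\eta)}r^2 .$$

Now apply Lemma C.2 with $\zeta=\delta/(5000L\rho)$. Except with further probability $\delta/10$, the volume of $(y_{k_1},\dots,y_{k_L})$ is at least $2^{-1/2}\zeta^LK^{L(\gamma-\eta/2)}r$. This is at least $K^{L(\gamma-\eta)}r$ when $K$ is large. Taking $M_0$ large to absorb the coupling error gives $\mathbb Ef\le0.7\delta$.

*Concentration.* Resampling the parents and incoming weights of a node $k>N$ changes only the vectors indexed by $\mathrm{De}(k)$, and does not change that set. It therefore changes $f$ by at most $L|\mathrm{De}(k)\cap[M]|/M$. The Efron–Stein inequality and Lemma A.1 give $\mathrm{Var}(f)\le L^2K^{3d}/M$. Chebyshev's inequality completes the proof. ∎

**Proposition C.4.** *Fix $L\ge1$ and $\eta>0$.*

1. *For every $\delta>0$ there is a constant $D$ such that the following holds for all large $n$, with probability at least $1-\delta$. For all but a $\delta$-fraction of the tuples in $[n]^L$, the projections of $a_{k_1},\dots,a_{k_L}$ to the first $D$ coordinates span volume at least $n^{L(\gamma-\eta)}$.*
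2. *The expected fraction of tuples for which the matrix $(a_{k_1},\dots,a_{k_L})$ has smallest singular value below $n^{\gamma-\eta}$ tends to zero.*

*Proof.* We may assume that $\eta<\gamma$ and $\delta\le1/10$. Take $K,M_0,C$ from Lemma C.3, applied with $\eta/2$. Let $D\ge M_0$ be large, put $n_i=\lfloor n/K^i\rfloor$, and let $I$ be the first index with $n_I<D$. Then $n_I\ge\lfloor D/K\rfloor$ and $K^I\ge n/D$.

Let $y_k$ be the projection of $a_k$ to the first $n_I$ coordinates. For $k>n_I$, these vectors obey the recursion of Lemma C.3. Any $L$ distinct nodes in $[n_I]$ span volume at least $1$, because their matrix has a unit triangular $L\times L$ submatrix. Tuples with a repetition form a fraction at most $L^2/n_I\le\delta$.

Apply Lemma C.3 with $M=n_{I-1},\dots,n_0$ in turn, each time conditioning on the earlier nodes. The total failure probability is at most $2C/D\le\delta$. The final volume bound is at least $(n/D)^{L(\gamma-\eta/2)}\ge n^{L(\gamma-\eta)}$. Keeping more coordinates cannot decrease a volume, so part 1 follows.

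For part 2, suppose a tuple has volume at least $n^{L(\gamma-\eta')}$ and all its norms are at most $n^{\gamma+\eta'}$. Its smallest singular value is then at least $L^{-L/2}n^{\gamma-(2L-1)\eta'}$. Take $\eta'=\eta/(2L)$, and use (6) together with part 1 for arbitrary $\delta$. ∎

### C.2 From random tuples to all conditioning sets

Given an integer $h$, let $A(q)$ be the set of nodes with a directed path of length exactly $h$ to $q$. Put $I(q)=\mathrm{De}(A(q))$.

**Lemma C.5.** *For every $\eta>0$ there is an $h$ such that almost every node $s$ has the following property. If $q$ is a parent or grandparent of $s$, $|J|\le d$ and $J\cap I(q)=\emptyset$, then*
$$\mathrm{dist}(a_s,a_J)\ge n^{\gamma-\eta}.$$

*Proof.* Choose $h$ so that $L=d^h>d+2(d+1)/\eta$. Call a tuple $t\in[n]^L$ *degenerate* if $(a_{t_1},\dots,a_{t_L})$ has smallest singular value below $n^{\gamma-\eta/2}$. By Proposition C.4, the expected fraction $p_n$ of degenerate tuples tends to zero.

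Since parents are ordered, $q$ is specified by one of $d+d^2$ sequences of positions. It suffices to treat one fixed sequence.

Let $\delta_n\to0$ slowly. By Lemma A.1, we may restrict to nodes $s$ for which $\Gamma^{h+3}(s)$ induces a tree and avoids $[\delta_nn]$. This restriction depends only on $G$. For such $s$, the set $A(q)$ has exactly $L$ elements $z_1,\dots,z_L$, listed in order of position. Let $t_i$ be the first parent of $z_i$.

The *pattern* of $s$ is the union of the directed paths $t_i\to z_i\to\dots\to q\to\dots\to s$. Its *inner nodes* are all its nodes other than the $t_i$, and their number $g$ is a constant. No inner node is an ancestor of any $t_i$. Otherwise it would have two directed paths to $s$ inside the tree $\Gamma^{h+3}(s)$.

*Step 1: the tuple $t$ is rarely degenerate.* Fix distinct labels above $\delta_nn$ for the nodes of the pattern. The event that this labelled pattern is present depends only on the choices of the inner nodes. Its probability is at most $(\delta_nn-d)^{-(g+L-1)}$.

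The event that $t$ is degenerate and has no inner node among its ancestors depends only on the choices of the other nodes. The two events are therefore independent. Summing over labels, the expected number of nodes $s$ under consideration whose tuple is degenerate is at most
$$n^{g+L}\,p_n\,(\delta_nn-d)^{-(g+L-1)}=o(n),$$
provided $\delta_n$ decreases slowly enough.

*Step 2: a union bound over $J$.* Condition on $G$ and on all weights except $\beta_i=b_{t_iz_i}$ for $i\le L$. The vectors $a_{t_i}$ are then fixed, and we may assume that $t$ is not degenerate. The vectors $a_j$ with $j\notin I(q)$ are also fixed.

No directed path uses two of the edges $t_i\to z_i$. Hence
$$a_s=u+H\beta,\qquad H=(w_1a_{t_1},\dots,w_La_{t_L}),$$
where $u$ is fixed and $w_i$ is the product of the weights on the unique directed path from $z_i$ to $s$. Since $|w_i|\ge c:=\min(1,b_{\min})^{h+2}$, all singular values of $H$ are at least $cn^{\gamma-\eta/2}$.

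Fix an admissible $J$, and let $P$ be the projection onto the orthogonal complement of the span of $a_J$. By the min–max principle, $PH$ has at least $L-d$ singular values of size at least $cn^{\gamma-\eta/2}$. So the set
$$\{\beta:\|P(u+H\beta)\|<n^{\gamma-\eta}\}$$
has width $O(n^{-\eta/2})$ in $L-d$ orthogonal directions. As $\beta$ has bounded support and bounded density, this set has probability $O(n^{-\eta(L-d)/2})=O(n^{-d-1})$. There are $O(n^d)$ choices of $J$. ∎

### C.3 Proof of Theorem 2.5

Put $\eta=\xi/(2d+1)$ and take $h$ from Lemma C.5. By Lemma A.1, for almost every $k$ the set $\mathcal T=\Gamma^{h+5}(k)$ induces a tree, contains no root, and consists of nodes that satisfy (6) and Lemma C.5. Fix such a $k$.

**Claim.** *Suppose that $k\in S$, $|S|\le d+1$ and $S$ is not a family. Then some $u\in S\cap\mathcal T$ satisfies $\mathrm{dist}(a_u,a_{S\setminus\{u\}})\ge n^{\gamma-\eta}$.*

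For adjacent $v,v'\in\mathcal T$, let $T(v|v')$ be the component of $v$ after the edge between them is deleted from $\mathcal T$. If $q\to v$ is an edge of $\mathcal T$ and $q\in\Gamma^4(k)$, then
$$\mathrm{De}(q)\subseteq I(q)\subseteq T(q|v)\cup\mathrm{De}(v).\tag{7}$$
Indeed, $A(q)$ is a nonempty subset of $T(q|v)$, and all directed paths starting in $A(q)$ stay in $\mathcal T$. Such a path can leave $T(q|v)$ only through $v$.

Let $s$ be the largest element of $S\cap\mathrm{De}(k)$, and put $J=S\setminus\{s\}$. Then $J\cap\mathrm{De}(s)=\emptyset$. The $d$ branches $T(p|s)$, for $p\in\mathrm{pa}(s)$, are disjoint. If one of them avoids $J$, then $I(p)\cap J=\emptyset$ by (7), and Lemma C.5 applies with $u=s$.

Otherwise $|J|=d$ and each branch contains exactly one element of $J$. Since $S\ne F_s$, some branch $T(p|s)$ contains an element $j\in J$ with $j\ne p$. There are two cases.

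- *$j\notin\mathrm{De}(p)$.* By (7), $\mathrm{De}(p)$ avoids $J$. The $d\ge2$ branches $T(q|p)$, for $q\in\mathrm{pa}(p)$, are disjoint subsets of $T(p|s)$, so one of them avoids $J$. For that grandparent $q$, (7) gives $I(q)\cap J=\emptyset$. Take $u=s$.
- *$j\in\mathrm{De}(p)$.* Let $j^-$ precede $j$ on the directed path from $p$, and let $q\ne j^-$ be another parent of $j$. Both $T(q|j)$ and $\mathrm{De}(j)$ lie in $T(j|j^-)\subseteq T(p|s)$, which meets $S$ only in $j$. By (7), $I(q)$ avoids $S\setminus\{j\}$. Take $u=j$.

All the nodes $s,p,j,q$ used here lie in $\Gamma^4(k)$, so (7) applies and the claim is proved.

Now let $S\ni k$ be a non-family with $|S|\le d+1$, and apply the claim. If $u=k$, we have the desired lower bound. Otherwise put $S'=S\setminus\{u,k\}$. Computing $\mathrm{vol}(a_S)/\mathrm{vol}(a_{S'})$ in two orders gives
$$\mathrm{dist}(a_k,a_{S\setminus\{k\}})=\mathrm{dist}(a_k,a_{S'})\,\frac{\mathrm{dist}(a_u,a_{S\setminus\{u\}})}{\mathrm{dist}(a_u,a_{S'})}\ge n^{-2\eta}\,\mathrm{dist}(a_k,a_{S'}),$$
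where we used $\mathrm{dist}(a_u,a_{S'})\le\|a_u\|\le n^{\gamma+\eta}$.

The set $S\setminus\{u\}$ is too small to be a family, so we can repeat the argument. After at most $d$ deletions we reach the case $u=k$. Therefore
$$\mathrm{dist}(a_k,a_{S\setminus\{k\}})\ge n^{\gamma-(2d+1)\eta}=n^{\gamma-\xi}.$$
The upper bound in the theorem is (6). ∎

## D Additional Proofs

### D.1 Proof of Lemma A.1

*Part 1.* Let $Y_j=|\mathrm{De}(k)\cap[j]|$ for $j\ge k$. Node $j+1$ becomes a descendant of $k$ with conditional probability at most $dY_j/j$. Hence
$$\mathbb EY_{j+1}^2\le(1+3d/j)\,\mathbb EY_j^2\le(1+1/j)^{3d}\,\mathbb EY_j^2,$$
and the product telescopes. For any $\delta>0$, the expected fraction of nodes with more than $R$ descendants is at most $\delta+\delta^{-3d}R^{-2}$.

*Part 2.* The out-degree of $j$ is a sum of independent indicators whose means add up to at most $d(1+\log(n/j))$. So $\mathbb E\sum_j\deg(j)^2=O(n)$. By Cauchy–Schwarz,
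$$\mathbb E\sum_{z\in Z}\deg(z)=O\big(\sqrt{n\,\mathbb E|Z|}\big)=o(n).$$
Iterating proves the statement about balls.

If $\Gamma(k)$ meets $Z$, then either $|\mathrm{De}(k)|>R$ or $k$ lies within distance $R$ of $Z$. Letting $n\to\infty$ and then $R\to\infty$ shows that such nodes $k$ are negligible. Iterating this $r$ times handles $\Gamma^r$.

*Part 3.* Put $\delta=1/\log n$. Any $\ell$ specified edges between nodes above $\delta n$ are all present with probability at most $(d/(\delta n))^\ell$. So the expected number of cycles of bounded length among these nodes is polylogarithmic. By part 2, for each fixed radius almost every ball induces a tree.

By a diagonal argument, this remains true for radius $rR_n$ if $R_n\to\infty$ slowly enough. The nodes with more than $R_n$ descendants are negligible, so $\Gamma^r(k)$ avoids them for almost every $k$. In that case $\Gamma^r(k)$ is a connected subset of the ball of radius $rR_n$ around $k$. ∎

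### D.2 Proof of Lemma B.1

Average over the signs of the weights into $k$. By Jensen's inequality and the subadditivity of $u\mapsto u^{\alpha/2}$,
$$\mathbb E_{\rm signs}\|a_k\|^\alpha\le\Big(1+\sum_{j\in\mathrm{pa}(k)}b_{jk}^2\|a_j\|^2\Big)^{\alpha/2}\le1+\sum_{j\in\mathrm{pa}(k)}|b_{jk}|^\alpha\|a_j\|^\alpha .$$
Put $V_k=\sum_{j\le k}\mathbb E\|a_j\|^\alpha$ and $\lambda=1+\Lambda(\alpha)$. Then $V_k\le(1+\frac\lambda{k-1})V_{k-1}+1$. Hence $V_n\le C\sum_{j\le n}(n/j)^\lambda$, which gives all three cases. ∎

### D.3 Proof of Lemma C.1

We use Biggins' theorem [Big77, Lyo97] in the following form. Consider a supercritical branching random walk that never dies out, with positions $-\log|w_\ell|$. Suppose that $\phi(\alpha)=\mathbb E\sum_{\text{generation }1}|w_\ell|^\alpha$ is finite for all $\alpha\ge0$, and put
$$W_s=\phi(\alpha)^{-s}\sum_{\text{generation }s}|w_\ell|^\alpha .$$
If $\mathbb E[W_1\log^+W_1]<\infty$ and $\alpha\phi'(\alpha)/\phi(\alpha)<\log\phi(\alpha)$, then $W_s$ converges almost surely to a finite positive limit.

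Let $Z_t(\alpha)=\sum|w_\ell|^\alpha$, summed over the Yule particles alive at time $t$. Then $\mathbb EZ_t(\alpha)=e^{t\Lambda(\alpha)}$. Observed at the times $t=s\log2$, the process is a branching random walk with $\phi=2^\Lambda$.

The population size $Z_t(0)$ has finite second moment, and $Z_t(\alpha)^2\le Z_t(0)Z_t(2\alpha)$. Hölder's inequality then gives $\mathbb EZ_t(\alpha)^{4/3}<\infty$, which verifies the moment condition.

The function $\alpha\Lambda'(\alpha)-\Lambda(\alpha)$ is strictly increasing. It is nonpositive at $\alpha_*$, and zero there if $\alpha_*<2$. So Biggins' theorem applies to each $\alpha\in(0,\alpha_*)$. It gives $t^{-1}\log Z_t(\alpha)\to\Lambda(\alpha)$ almost surely along these times.

For $0<\alpha_1<\alpha_2<\alpha_*$, convexity of $\alpha\mapsto\log Z_t(\alpha)$ yields
$$\liminf_t\frac{\log Z_t(2)}t\ge\Lambda(\alpha_2)+(2-\alpha_2)\frac{\Lambda(\alpha_2)-\Lambda(\alpha_1)}{\alpha_2-\alpha_1}.$$
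As $\alpha_1,\alpha_2\uparrow\alpha_*$, the right side tends to $\Lambda(\alpha_*)+(2-\alpha_*)\Lambda'(\alpha_*)$. This equals $2\gamma$, since either $\alpha_*=2$ or $\Lambda'(\alpha_*)=\gamma$.

Finally, fix $t_0=s_0\log2$. With probability $1-2^{-s_0}$, at least two particles are alive at time $t_0$. Take as groups the descendants of the first two. Each group is a copy of the process multiplied by a nonzero weight, so the bound above applies to it. The lemma follows because $(w'_\ell)^2\ge w_\ell^2/b_{\max}^2$ and $s_0$ is arbitrary. ∎

### D.4 Proof of Lemma C.2

We use [RV15, Theorem 1.2], which is derived from results of Rogozin and Ball. It states that if independent variables $\beta_\ell$ have densities at most $\rho$, then $\sum c_\ell\beta_\ell$ has density at most $\sqrt2\rho/\|c\|_2$.

First let $L=1$, and normalize so that $\sum\|u_\ell\|^2=1$. Put $v=\sum\beta_\ell u_\ell$. Let $g$ be an independent standard Gaussian vector and let $Q=\sum\langle g,u_\ell\rangle^2$. Then $\mathbb EQ=1$ and $\mathbb EQ^2\le3$, so the Paley–Zygmund inequality gives $\mathbb P(Q\ge\frac12)\ge\frac1{12}$.

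Consider the event $\mathcal E=\{Q\ge\frac12,\ |\langle g,v\rangle|\le5\zeta\}$. Conditioning on $g$ and using the density bound gives $\mathbb P(\mathcal E)\le20\rho\zeta$. On the other hand, given any $\beta$ with $\|v\|\le\zeta$, Chebyshev's inequality shows that $\mathcal E$ has probability at least $\frac1{12}-\frac1{25}>\frac1{25}$. Hence $\mathbb P(\|v\|\le\zeta)\le500\rho\zeta$.

For general $L$, put
$$S_i^2=\sum_{\ell_{i+1},\dots,\ell_L}\Big\|\sum_{\ell_1,\dots,\ell_i}\beta^1_{\ell_1}\cdots\beta^i_{\ell_i}\,u_{\ell_1\dots\ell_L}\Big\|^2 .$$
Given $\beta^1,\dots,\beta^{i-1}$, the case $L=1$ applied in a direct sum shows that $S_i<\zeta S_{i-1}$ with probability at most $500\rho\zeta$. A union bound over $i$ finishes the proof. ∎

### D.5 Proof of Corollary 2.4

Since $b_{\max}\le1$, the function $\Lambda$ is decreasing. If $\mu>1$, it is also positive on $(0,2]$. Then $\gamma=\Lambda(2)/2=(\mu-1)/2$, which gives the formula for $m^*$. If $\mu\le1$, then $\gamma\le0$ and Theorem 2.3 applies.

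As observed in [DKY25], Cauchy–Schwarz gives
$$v^\top\Sigma^{-1}v=\sum_k\Big(v_k-\sum_jb_{jk}v_j\Big)^2\le(d+1)\,\tau\,\|v\|^2 .$$
Hence $\kappa\le(d+1)\,\tau\,\mathrm{Tr}\,\Sigma$. A Chernoff bound on the out-degrees gives $\tau=O(\log n)$ with high probability. Lemma B.1 with $\alpha=2$ then yields $\kappa\le n^{\max(\mu,1)+o(1)}$ with high probability.

For the lower bound, let $\mu>1$ and apply part 1 of Proposition C.4 with $L=1$. Let $Y$ be the $D\times n$ matrix of projected vectors. Then $\Sigma\succeq Y^\top Y$, so with probability at least $1-\delta$,
$$\lambda_{\max}(\Sigma)\ge\frac{\|Y\|_F^2}{D}\ge\frac{1-\delta}{D}\,n^{1+2\gamma-2\eta}=\frac{1-\delta}{D}\,n^{\mu-2\eta}.$$
Also $\lambda_{\min}(\Sigma)\le\Sigma_{11}=1$. Since $\eta$ and $\delta$ are arbitrary, $\log\kappa/\log n\to\mu$ in probability. ∎
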